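# When is generalized join the shortest queue routing optimal in heavy traffic? A criterion for processor sharing servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed number of heterogeneous processor sharing (PS) servers with Poisson arrivals and job sizes $X$ that have mean 1 and finite moments of all orders. We compare *generalized join the shortest queue* (GJSQ) routing with all policies that do not see the size of the arriving job and that restart whenever the system empties. We prove that GJSQ asymptotically minimizes the mean response time in heavy traffic if and only if the characteristic function $\phi$ of $X$ satisfies $1-|\phi|^2\le \operatorname{Var}(X)\,|1-\phi|^2$ at every frequency. The criterion involves neither the number of servers nor their rates. It holds for deterministic sizes and for all decreasing failure rate distributions, and it fails for every continuous distribution with variance below 1. When it fails, a policy that observes only queue lengths and deliberately makes them oscillate beats both GJSQ and a single pooled PS server. For uniform job sizes the attainable gain approaches $1/9$ as the number of identical servers grows. For every distribution in our class, GJSQ is within a factor $9/4$ of the optimum in heavy traffic.

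## 1 Introduction

### 1.1 Motivation

A dispatcher in a web server farm must assign each request on arrival, usually without knowing its size. The standard model has parallel PS servers, and the standard rule is join the shortest queue (JSQ). When server $i$ has rate $s_i$ and holds $Q_i$ jobs, the corresponding rule is GJSQ, which selects the smallest index $(Q_i+1)/s_i$.

Two facts support this rule. For exponential job sizes it is asymptotically optimal in heavy traffic [8]. Moreover, simulations indicate that its performance hardly depends on the job-size distribution [12, 17]. It is tempting to conclude that GJSQ is asymptotically optimal for all job-size distributions. But a competing policy need not be insensitive, and it may profit from the shape of the distribution. We determine exactly when this happens.

The mechanism is as follows. No dispatcher can hold less work than one pooled server. It can, however, influence how many jobs make up that work. A PS server with a steady input holds $2/\mathbb E[X^2]$ jobs per unit of work. A PS server that receives a large batch and then drains holds, on average over time, $2\,\mathbb E[\min(X_1,X_2)]$ jobs per unit of work. For exponential sizes these numbers coincide. For uniform sizes they are $3/2$ and $4/3$, so it pays to feed the servers unevenly.

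### 1.2 Related work

Gupta et al. [12] observed the near-insensitivity of JSQ with identical PS servers and reported near-optimal performance in simulations. Our starting point is the work of Selen, Adan and Kapodistria [17]. They extended the near-insensitivity observation and the single queue approximation of [12] to GJSQ with two heterogeneous servers. Gupta and Walton [13] argue heuristically that under JSQ a heavily loaded farm behaves as one M/G/1/PS queue.

For non-exponential sizes, Whitt [18] showed that JSQ need not be optimal with first-come first-served (FCFS) servers, and Bonomi [4] proposed rules that improve on JSQ with PS servers. Xie, Grosof and Scully [19] found the heavy-traffic optimum for FCFS servers when the dispatcher knows the size of the arriving job. Their policy also keeps the queues unbalanced, but it gains by sorting jobs by size, which our dispatcher cannot do. We are not aware of an earlier characterization of the distributions for which JSQ or GJSQ is heavy-traffic optimal with PS servers.

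We use several known ideas. The time change for PS queues is classical, see [9]. Our fluid equations are a multi-server form of those in [11], and studying heavy traffic through short fluid windows goes back to [5, 10]. Testing frequency by frequency whether periodic operation beats steady operation is an old idea in control theory [3]. The policy of Section 5.2 is a relative of the persistent-idle policy [1], and its analysis meets the overloaded PS queue of [14].

### 1.3 Contributions

The number of servers is fixed, the job sizes have finite moments of all orders, and the competing policies are those of Definition 2.1.

1. We give a necessary and sufficient condition for GJSQ to be heavy-traffic optimal (Theorem 3.1).
2. We prove a lower bound on the mean number of jobs that holds for every competing policy at every load (Proposition 3.3). It gives sufficiency and the factor $9/4$.
3. Whenever the condition fails, we construct a better policy that observes only queue lengths (Theorem 4.5). For a second, simpler policy and identical servers, we compute the heavy-traffic performance explicitly (Theorem 5.2).

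These comparisons need the heavy-traffic limit of GJSQ as a benchmark. It is the limit anticipated in [13], and we include a proof (Theorem 4.4).

### 1.4 Outline

Section 2 describes the model. Section 3 states the criterion and proves the lower bound. Section 4 analyzes GJSQ and the improving policy. Section 5 evaluates the criterion and the size of the gain, and Section 6 concludes. Two longer proofs are in the appendices.

## 2 Model description

### 2.1 Heterogeneous servers

There are $K\ge2$ PS servers with rates $s_1,\dots,s_K>0$. We choose the time unit so that $\sum_i s_i=1$, and write $s_*=\min_i s_i$. Jobs arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process with rate $\rho<1$, and we put $r=1/(1-\rho)$. The sizes $X_1,X_2,\dots$ are independent of the arrivals and are independent copies of a variable $X>0$ with $\mathbb E[X]=1$ and finite moments of all orders. We write $X'$ for an independent copy of $X$. Define
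$$g(x)=\mathbb P(X>x),\qquad h(x)=\mathbb E[(X-x)^+],\qquad x\ge0,$$
and set both functions to zero for $x<0$. Then $g>0$ on $[0,1)$, $\int g=1$, and $\int h=m:=\mathbb E[X^2]/2$.

The system starts empty. Let $Q_i(t)$ and $W_i(t)$ be the number of jobs and the remaining work at server $i$, taken right-continuous, and let $Q$ and $W$ be their sums over $i$. Let $W^*$ be the workload of a single server of rate 1 with the same input. Under any routing,
$$W(t)\ge W^*(t),\qquad\text{and in equilibrium}\quad \mathbb E[W^*]=m\rho r. \tag{2.1}$$
The letter $C$ denotes constants that depend only on the rates and the job-size distribution.

### 2.2 Routing policies

**Definition 2.1.** A policy is *size-blind* if it chooses the server $i_j$ for job $j$ using only $t_1,\dots,t_j$, the earlier sizes and decisions, and independent randomization, and if it restarts afresh whenever the system empties. It is *stable* if the time between successive restarts has finite mean.

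This class contains every stationary rule based on queue lengths, attained service or remaining work, such as least work left. For a stable policy, $\mathbb E[Q]$ and $\mathbb E[W]$ denote long-run averages. By Little's law the mean response time is $\mathbb E[Q]/\rho$. Let $\mathrm{OPT}(\rho)$ be the infimum of $\mathbb E[Q]$ over stable size-blind policies.

The *index* of server $i$ just before an arrival is $\zeta_i=(Q_i+1)/s_i$. GJSQ selects a server with the smallest index, and ties may be broken by any size-blind rule.

### 2.3 Virtual time

The *virtual time* of server $i$ is
$$V_i(t)=\int_0^t \frac{s_i}{\max\{Q_i(u),1\}}\,du .$$
Job $j$ enters its server at virtual time $v_j=V_{i_j}(t_j)$ and leaves at virtual time $v_j+X_j$. Under a size-blind policy, $X_j$ is independent of $i_j$, $v_j$ and everything that happened before $t_j$.

## 3 Heavy-traffic optimality

### 3.1 The criterion

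Let $\phi(\omega)=\mathbb E[e^{-\mathrm i\omega X}]$. Where $\phi(\omega)\ne1$, put
$$\sigma(\omega)=\operatorname{Re}\frac1{1-\phi(\omega)}=\frac12+\frac{1-|\phi(\omega)|^2}{2|1-\phi(\omega)|^2},$$
and let $\sigma^*=\sup\sigma$. Since $\sigma(\omega)\to m=(1+\operatorname{Var}(X))/2$ as $\omega\to0$, we have $\sigma^*\in[m,\infty]$. The equality $\sigma^*=m$ is equivalent to
$$1-|\phi(\omega)|^2\le\operatorname{Var}(X)\,|1-\phi(\omega)|^2\quad\text{for all }\omega\in\mathbb R. \tag{3.1}$$
Up to normalization, $2\sigma-1$ is the spectral density of a renewal process with gaps distributed as $X$. So (3.1) says that this density is largest at frequency zero.

**Theorem 3.1.** *Consider the model of Section 2, with any fixed $K\ge2$ and any service rates.*

1. *We have $\mathbb E[Q^{\mathrm{GJSQ}}]/\mathrm{OPT}(\rho)\to1$ as $\rho\uparrow1$ if and only if (3.1) holds.*
2. *If (3.1) fails, there are stable size-blind policies that observe only the history of the queue lengths and satisfy*
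$$\limsup_{\rho\uparrow1}\,(1-\rho)\mathbb E[Q]<1=\lim_{\rho\uparrow1}\,(1-\rho)\mathbb E[Q^{\mathrm{GJSQ}}].$$
3. *In all cases, $\limsup_{\rho\uparrow1}\mathbb E[Q^{\mathrm{GJSQ}}]/\mathrm{OPT}(\rho)\le\min\{\sigma^*/m,\,9/4\}$.*

*Proof.* Point 3 follows from Proposition 3.3 and Theorem 4.4. Point 2 follows from Theorems 4.4 and 4.5. Together they give point 1. ∎

A pooled PS server has $\mathbb E[Q]=\rho/(1-\rho)$, so the policies in point 2 beat it as well.

### 3.2 A lower bound for all policies

We write $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega x}dx$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R)$. From $\hat g=(1-\phi)/(\mathrm i\omega)$ and $\hat h=(1-\hat g)/(\mathrm i\omega)$ we obtain
$$\operatorname{Re}\bigl(\hat h\,\overline{\hat g}\bigr)=\sigma\,|\hat g|^2\quad\text{wherever }\phi\neq1. \tag{3.2}$$
Since $h'=-g$ on $(0,\infty)$ and $h(0)=1$, we also have
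$$\int_0^\infty\bigl(g(x)h(x+y)+h(x)g(x+y)\bigr)dx=h(y),\qquad y\ge0. \tag{3.3}$$
Put $\beta=\min\{\sigma^*,9m/4\}$.

**Lemma 3.2.** *Every finite positive measure $A$ on $\mathbb R$ satisfies*
$$\langle g*A,h*A\rangle\le\beta\,\|g*A\|^2\qquad\text{and}\qquad\|h*A\|\le C\|g*A\|.$$

*Proof.* The second inequality follows from $h\le g(1/2)^{-1}\sum_{k\ge0}h(k/2)\,g(\cdot-k/2)$. The first inequality with $\sigma^*$ in place of $\beta$ follows from (3.2) and Plancherel's theorem, since $\phi=1$ at only countably many points.

For the constant $9m/4$, let $B_x=\mathbf 1_{[0,x)}*A$ and
$$F(x)=\|B_x\|^2=\iint(x-|u-v|)^+A(du)A(dv).$$
By (3.3), $\langle g*A,h*A\rangle=\frac12\mathbb E[F(X)]$. The function $F$ is convex with $F(0)=0$, and $F(kx)\le k^2F(x)$ for integers $k\ge1$ by the triangle inequality. Hence, for $k\le y\le k+1$,
$$F(yx)\le\bigl((2k+1)y-k(k+1)\bigr)F(x)\le\frac{(2k+1)^2}{4k(k+1)}\,y^2F(x)\le\frac98\,y^2F(x).$$
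So the nonincreasing function $f(x)=\sup_{y\ge x}F(y)/y^2$ satisfies $F(x)\le x^2f(x)\le\frac98F(x)$.

Next, $g*A=\mathbb E[B_X]$ and $\|B_x-B_y\|^2=F(|x-y|)$. By convexity,
$$\|g*A\|^2=\mathbb E\bigl[F(X)-F((X-X')^+)\bigr]\ge\mathbb E[F(X)\mu(X)],\qquad \mu(x):=\mathbb E[\min(x,X')]/x .$$
Both $f$ and $\mu$ are nonincreasing. Chebyshev's association inequality, applied to the law of $X$ weighted by $X^2/(2m)$, gives
$$\|g*A\|^2\ge\frac89\,\mathbb E[X^2f(X)\mu(X)]\ge\frac89\,\frac{\mathbb E[F(X)]\;\mathbb E[X^2\mu(X)]}{2m}.$$
Finally, $\mathbb E[X^2\mu(X)]=\frac12\mathbb E[(X+X')\min(X,X')]\ge\frac12\mathbb E[XX']=\frac12$. ∎

**Proposition 3.3.** *For every $\rho<1$ and every stable size-blind policy,*
$$\mathbb E[Q]\ge\frac m\beta\,\frac1{1-\rho}-\frac{C}{\sqrt{1-\rho}} .$$

*Proof.* We may assume that $\mathbb E[Q]\le r$, as $m\le\beta$. Consider one regeneration cycle, of length $T_c$. It contains $\rho\,\mathbb E[T_c]$ jobs on average. Let $A_i$ be the counting measure of the entry times $v_j$ of the jobs sent to server $i$ in this cycle. Summing over these jobs, define
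$$\tilde Q_i(v)=\sum_j\mathbf 1\{v_j\le v<v_j+X_j\},\qquad \tilde W_i(v)=\sum_j\mathbf 1\{v_j\le v\}(v_j+X_j-v)^+.$$
These are $Q_i$ and $W_i$ read in virtual time. Over the cycle we therefore have $s_i\int Q_i\,dt=\|\tilde Q_i\|^2$ and $s_i\int W_i\,dt=\langle\tilde Q_i,\tilde W_i\rangle$.

For $K$-tuples of random functions, use the inner product
$$\langle f,f'\rangle_*=\frac1{\mathbb E[T_c]}\sum_i\frac{\mathbb E[\langle f_i,f_i'\rangle]}{s_i}.$$
The renewal reward theorem gives $\mathbb E[Q]=\|\tilde Q\|_*^2$ and $\mathbb E[W]=\langle\tilde Q,\tilde W\rangle_*$.

Because the policy is size-blind, $\tilde Q_i-g*A_i$ and $\tilde W_i-h*A_i$ are sums of $L^2(\mathbb R)$-valued martingale differences, one for each job. The conditional second moments of these differences are at most $1$ and $\mathbb E[X^3]/3$, respectively. Thus $\|\tilde Q-g*A\|_*\le C$ and $\|\tilde W-h*A\|_*\le C$. By (2.1), Lemma 3.2 and the Cauchy–Schwarz inequality,
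$$m\rho r\le\mathbb E[W]\le\beta\,\mathbb E[Q]+C\bigl(1+\sqrt{\mathbb E[Q]}\bigr)\le\beta\,\mathbb E[Q]+C\sqrt r .$$
Since $\rho r=r-1$, the claim follows. ∎

## 4 Fluid approximation

### 4.1 Balanced policies and fluid paths

We call a size-blind policy *$\kappa$-balanced* if it only selects servers with $\zeta_i\le\kappa\min_k\zeta_k$, and if it follows GJSQ whenever $Q\ge r^2$. GJSQ itself is 1-balanced. For such policies the heavy-traffic value of $\mathbb E[Q]$ is governed by a deterministic system.

**Definition 4.1.** A *fluid path* consists of functions $z_i$ and $a_i$ on $\mathbb R$, $1\le i\le K$. The $z_i$ are continuous and bounded away from $0$ and $\infty$. The $a_i$ are measurable, with $a_i\ge0$ and $\sum_i a_i=1$. With $V_i(\tau)=\int_0^\tau du/z_i(u)$, we require
$$s_iz_i(\tau)=\int_{-\infty}^\tau a_i(u)\,g\bigl(V_i(\tau)-V_i(u)\bigr)du \tag{4.1}$$
and
$$\sum_iw_i(\tau)=m,\qquad\text{where}\quad w_i(\tau):=\int_{-\infty}^\tau a_i(u)\,h\bigl(V_i(\tau)-V_i(u)\bigr)du. \tag{4.2}$$

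Here $s_iz_i$, $w_i$ and $a_i$ represent the queue length, the work and the arrival rate of server $i$. Define $A_i$ by $A_i(V_i(\tau))=a_i(\tau)z_i(\tau)/s_i$. In the virtual time $v=V_i(\tau)$ we have
$$z_i=g*A_i,\qquad w_i=s_i\,h*A_i,\qquad d\tau=z_i\,dv. \tag{4.3}$$
It follows that $dw_i/d\tau=a_i-s_i$, and that $z_i$ is Lipschitz in $v$ with constant $2\|A_i\|_\infty$.

The set of fluid paths with given upper and lower bounds on the $z_i$ is invariant under time shifts. It is also sequentially compact, for locally uniform convergence of $z$ and weak-* convergence of $a$. Indeed, along such a sequence the kernels in (4.1) and (4.2) converge in $L^1(du)$ by dominated convergence.

**Proposition 4.2.** *Fix $\kappa\ge1$ and choose a $\kappa$-balanced policy for each $\rho$. These policies are stable, and there are events $\Omega_{\rho,t}$, $t\ge5r^8$, with the following properties.*

1. *Take any sequence of loads $\rho\uparrow1$, times $t$, outcomes in $\Omega_{\rho,t}$, and times $u_0\in[t-2r^7,t-r^7]$ with $n:=W(u_0)/m\ge r^{0.95}$. Along a subsequence there is a fluid path, called a* fluid limit, *such that $Q_i(u_0+n\tau)/(s_in)\to z_i(\tau)$ locally uniformly. The number of jobs routed to server $i$ between $u_0+n\tau_1$ and $u_0+n\tau_2$, divided by $n$, tends to $\int_{\tau_1}^{\tau_2}a_i$. The same holds for the sum of the probabilities with which the arriving jobs are routed to $i$. On these intervals, eventually $Q<r^2$.*

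2. *Every fluid limit satisfies $c_\kappa\le z_i\le C$, $z_i\le C\sqrt{w_i}$ and $w_i\le C\sqrt{z_i}$. The constant $c_\kappa>0$ is the same for all $\kappa$-balanced policies, and $C$ does not depend on $\kappa$.*

3. *Suppose that for some $T>0$ every fluid limit satisfies $\gamma_-\le\frac1T\int_0^T\sum_is_iz_i\le\gamma_+$. Then all limit points of $(1-\rho)\mathbb E[Q]$ as $\rho\uparrow1$ lie in $[\gamma_-,\gamma_+]$.*

*Proof.* See Appendix A. ∎

**Lemma 4.3.** *If a fluid path has $z_i=\bar z$ on $(-\infty,0]$ for all $i$, then $\bar z=1$. If a fluid path has $z_i\le1$ everywhere for all $i$, then $z_i\equiv1$ for all $i$.*

*Proof.* In the first case (4.2) reads $m\bar z=m$. In the second case $V_i(\tau)-V_i(u)\ge\tau-u$, so $\sum_iw_i(\tau)\le\int h=m$. By (4.2) this is an equality. Hence $h(V_i(\tau)-V_i(u))=h(\tau-u)$ for almost every $u<\tau$ with $a_i(u)>0$. The function $h$ decreases strictly until it reaches zero, and $g$ vanishes from that point on. So the same identity holds with $g$ in place of $h$. Summing (4.1) over $i$ gives $\sum_is_iz_i(\tau)=1$. ∎

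We will use the following case of the Lau–Rao theorem [15].

**(LR)** Let $0<s\le1$, and let $f\ge0$ be continuous with $sf=g*f$ on $(-\infty,0]$. Then $f(v)=f(0)e^{\alpha v}$ for $v\le0$, where $\alpha\ge0$ solves $\int e^{-\alpha x}g(x)dx=s$.

In particular, every bounded continuous solution of $f=g*f$ on $\mathbb R$ is constant, which is the Choquet–Deny theorem for the density $g$.

### 4.2 GJSQ routing

**Theorem 4.4.** *In the model of Section 2, GJSQ is stable for all $\rho<1$, and $(1-\rho)\mathbb E[Q^{\mathrm{GJSQ}}]\to1$ as $\rho\uparrow1$.*

*Proof.* Let $\mathcal F$ be the set of fluid paths with $c_1\le z_i\le C$ and $a_i\,(z_i-\min_kz_k)=0$ almost everywhere. This set is compact and shift-invariant, and it contains all fluid limits of GJSQ. Let $\bar z$ be the largest value taken by any $z_i$ on any path in $\mathcal F$. By Lemma 4.3 and Proposition 4.2, it suffices to show that $\bar z=1$.

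Call a time *full* if $z_k=\bar z$ for all $k$ at that time. Some path has a full time. To see this, take a path with $z_i(0)=\bar z$. Since $z_i(0)>0$, server $i$ has received input, so there is a last time $\tau\le0$ at which $z_i=\min_kz_k$. On $(\tau,0]$ we have $a_i=0$, so $z_i$ is nonincreasing there. Hence $\tau$ is full.

Let $\tau$ be any full time. Since $V_k(\tau)-V_k(u)\ge(\tau-u)/\bar z$,
$$\bar z=\sum_k\int_{-\infty}^\tau a_k(u)\,g\bigl(V_k(\tau)-V_k(u)\bigr)du\le\int_{-\infty}^\tau g\bigl((\tau-u)/\bar z\bigr)du=\bar z. \tag{4.4}$$
Fix a point $x>0$ in the support of $X$ and put $\tau'=\tau-x\bar z$. Suppose that $z_k$ is not identically $\bar z$ on $[\tau',\tau]$. Then for all $u$ in a right neighborhood of $\tau'$,
$$(\tau-u)/\bar z<x<V_k(\tau)-V_k(u),$$
and so $g(V_k(\tau)-V_k(u))<g((\tau-u)/\bar z)$. Equality in (4.4) forces $a_k=0$ almost everywhere in that neighborhood.

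Just after $\tau'$, all input therefore goes to servers with $z_k=\bar z$. Input goes only to servers with minimal $z_k$. By continuity, $[\tau',\tau'+\varepsilon]$ is full for some $\varepsilon>0$.

Consequently, if $[0,L]$ is full, then so is $[-x\bar z,\,L-x\bar z+\varepsilon]$ for some $\varepsilon>0$. If the lengths of full intervals were bounded over $\mathcal F$, their supremum would be attained by compactness, which we have just excluded. They are thus unbounded, and by compactness $\mathcal F$ contains a path that is full at all times. Lemma 4.3 gives $\bar z=1$. ∎

### 4.3 Modulated routing

Suppose that (3.1) fails, and fix $\omega>0$ with $\sigma(\omega)>m$. Let $b_1=s_2$, $b_2=-s_1$ and $b_i=0$ for $i>2$. Then $\sum_is_ib_i=0$ and $|b_i|<1$.

The dispatcher keeps a phase $\theta$, which equals zero when the system is empty and otherwise grows at rate $\omega/Q$. For $\varepsilon\in[0,1]$, the *modulated policy* routes to server $i$ with probability proportional to
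$$s_i\,(1+\varepsilon b_i\cos\theta)\;\psi\Bigl(\frac{\zeta_i}{\min_k\zeta_k}\Bigr),\qquad \psi(y)=\frac{\min\{1,(2-s_*y)^+\}}{y}, \tag{4.5}$$
except that it follows GJSQ when $Q\ge r^2$. This policy is $(2/s_*)$-balanced.

**Theorem 4.5.** *Under the modulated policy, all limit points of $(1-\rho)\mathbb E[Q]$ as $\rho\uparrow1$ are equal to $1-\Gamma\varepsilon^2+o(\varepsilon^2)$ as $\varepsilon\downarrow0$, where*
$$\Gamma=\frac{\sigma(\omega)-m}{2m}\,|\hat g(\omega)|^2\sum_is_ib_i^2>0 .$$

*Proof.* Let $\mathcal F_\varepsilon$ be the set of fluid paths with the bounds $c_{2/s_*}\le z_i\le C$ and the following property: for some function $\theta$ with $\theta'=\omega/\sum_ks_kz_k$, the $a_i$ are the probabilities defined by (4.5) with $z$ in place of $\zeta$. This set is compact and shift-invariant. The routing probabilities are continuous in the state, so by Proposition 4.2 it contains all fluid limits of the policy.

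*Step 1: no modulation.* Let $\varepsilon=0$, and write $z_{\min}$ and $z_{\max}$ for the smallest and largest $z_k$ at a given time. Since $\psi(y)\le1/y$,
$$A_i\le\frac{z_{\min}}{\sum_ks_k\psi(z_k/z_{\min})}.$$
If $z_{\max}\le z_{\min}/s_*$, the right-hand side is the harmonic mean $(\sum_ks_k/z_k)^{-1}$. Otherwise it is at most $z_{\min}/s_*<z_{\max}$. So $A_i\le z_{\max}$, with equality only if all $z_k$ are equal.

Let $\bar z$ be the largest value of any $z_i$ over $\mathcal F_0$, and take a path with $z_i(0)=\bar z$. By (4.3), and since $g>0$ on $[0,1)$, we have $A_i=\bar z$ on the virtual interval $(-1,0]$. All $z_k$ equal $\bar z$ during that period. Repeating the argument shows that they do so on all of $(-\infty,0]$. By Lemma 4.3, $\bar z=1$ and every path in $\mathcal F_0$ has $z_i\equiv1$.

*Step 2: linear response.* Let $\eta$ be the larger of $\varepsilon$ and $\max_{\mathcal F_\varepsilon}\max_i|z_i(0)-1|$. By Step 1 and compactness, $\eta\to0$ as $\varepsilon\downarrow0$. For small $\varepsilon$ only the range where $\psi(y)=1/y$ is used, and
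$$A_i(V_i(\tau))=\frac{1+\varepsilon b_i\cos\theta}{\sum_ks_k(1+\varepsilon b_k\cos\theta)/z_k}=1+\varepsilon b_i\cos\theta+\sum_ks_k(z_k-1)+O(\eta^2).$$
Put $\tilde A_i=A_i-1$, which is $O(\eta)$. Since $z_i-1=g*\tilde A_i$ in virtual time, the functions $\xi_i=(z_i-1)/\eta$ are uniformly bounded and uniformly Lipschitz.

Take any sequence $\varepsilon\downarrow0$ and any paths in $\mathcal F_\varepsilon$. Along a subsequence, $\varepsilon/\eta\to\nu\in[0,1]$, and the following limits hold locally uniformly: the $\xi_i$ converge (we keep their names), $V_i(\tau)\to\tau$, and $\theta(\tau)\to\theta_0+\omega\tau$ modulo $2\pi$. With $\bar\xi=\sum_ks_k\xi_k$, we get
$$\tilde A_i/\eta\to\nu b_i\cos(\theta_0+\omega\,\cdot)+\bar\xi,\qquad \xi_i=g*\bigl(\nu b_i\cos(\theta_0+\omega\,\cdot)+\bar\xi\bigr).$$
Averaging with weights $s_i$ gives $\bar\xi=g*\bar\xi$, so $\bar\xi$ is constant by (LR). Condition (4.2) gives $h*\bar\xi=0$, so this constant is zero. Therefore $|\xi_i|\le|b_i|<1$.

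If $\eta>\varepsilon$ held along a sequence, we could choose the paths so that $|\xi_i(0)|=1$ for some $i$, which is a contradiction. Hence $\eta=\varepsilon$ for small $\varepsilon$, and every subsequential limit of $\tilde A_i/\varepsilon$ has the form $b_i\cos(\theta_0+\omega\,\cdot)$.

*Step 3: the gain.* Let $\chi=h-mg$, so that $\int\chi=0$. By (4.3),
$$\int_0^T(w_i-ms_iz_i)\,d\tau=s_i\int_0^{V_i(T)}\Bigl(\chi*\tilde A_i+(\chi*\tilde A_i)(g*\tilde A_i)\Bigr)dv .$$
The primitive $x\mapsto\int_{-\infty}^x\chi$ is integrable because $\mathbb E[X^3]<\infty$. So the first term contributes $O(\varepsilon)$, uniformly in $T$.

By Step 2, shift invariance and (3.2), the average of the second term over any virtual interval of length $2\pi/\omega$ is
$$\tfrac12\varepsilon^2b_i^2\operatorname{Re}\bigl(\hat\chi(\omega)\overline{\hat g(\omega)}\bigr)+o(\varepsilon^2)=\tfrac12\varepsilon^2b_i^2\,(\sigma(\omega)-m)\,|\hat g(\omega)|^2+o(\varepsilon^2),$$
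uniformly over intervals and paths.

Take $T=\varepsilon^{-2}$ and note that $V_i(T)=T(1+O(\varepsilon))$. Summing over $i$ and using (4.2) yields
$$\frac1T\int_0^T\sum_is_iz_i=1-\Gamma\varepsilon^2+o(\varepsilon^2),$$
uniformly over $\mathcal F_\varepsilon$. Point 3 of Proposition 4.2 completes the proof. ∎

## 5 Evaluating the criterion

### 5.1 Job-size distributions

**Proposition 5.1.** *Let $X$ be as in Section 2.*

1. *Condition (3.1) holds if $X$ is deterministic or has a decreasing (nonincreasing) failure rate.*
2. *It fails if $X$ has no atoms and $\operatorname{Var}(X)<1$.*
3. *It fails for some distributions with arbitrarily large variance.*

*Proof.* 1. For deterministic $X$ we have $|\phi|=1$. For a decreasing failure rate, let $U$ be the renewal function of $X$, including the renewal at zero. Brown [6] proved that $U(x)-x$ is then nondecreasing, and the renewal theorem gives its limit $m$. So $U(dx)-dx$ is a positive measure on $[0,\infty)$ with mass $m$. Its Fourier transform is $1/(1-\phi(\omega))-1/(\mathrm i\omega)$, whose real part is $\sigma(\omega)$. Hence $\sigma\le m$.

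2\. By Wiener's theorem on atomless measures, $\phi(\omega_k)\to0$ along some sequence. The two sides of (3.1) then tend to $1$ and $\operatorname{Var}(X)$.

3\. Take $X$ as in point 2, with $\sigma(\omega)>m$. Replace it by $X/p$ with probability $p$ and by $0$ otherwise. The new variable has $m/p$ in place of $m$, and its spectral function at frequency $p\omega$ equals $\sigma(\omega)/p$. The strict inequality persists if we move the atom slightly to the right and renormalize the mean. Now let $p\downarrow0$. ∎

Within the gamma and Weibull families, GJSQ is therefore heavy-traffic optimal exactly when the shape parameter is at most 1. It is also optimal for hyperexponential sizes. Among the distributions simulated in [17], it is optimal for the exponential and Weibull examples and not for the uniform one. Proposition 5.1 does not cover the log-normal example.

### 5.2 The size of the gain

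The modulated policy uses a small oscillation. A larger one is produced by the following *sticky policy* with parameter $\kappa>1$. Send each job to the same server as the previous job, unless the index of that server exceeds $\kappa\min_k\zeta_k$. In that case follow GJSQ. Also follow GJSQ when $Q=0$ or $Q\ge r^2$. This policy does not need to know the job-size distribution.

Let $Y$ and $Y'$ be independent with density $g$. Define $\alpha_i>0$ and $\gamma_i$ by
$$\mathbb E[e^{-\alpha_iY}]=s_i,\qquad \gamma_i=\frac{m\,\alpha_i}{1-s_i}\,\mathbb E\bigl[e^{-\alpha_i|Y-Y'|}\bigr]. \tag{5.1}$$

**Theorem 5.2.** *In the model of Section 2, for every $\delta>0$ and all sufficiently large $\kappa$, the sticky policy satisfies*
$$\min_i\gamma_i-\delta\le\liminf_{\rho\uparrow1}\,(1-\rho)\mathbb E[Q]\le\limsup_{\rho\uparrow1}\,(1-\rho)\mathbb E[Q]\le\max_i\gamma_i+\delta .$$

*Proof.* See Appendix B. ∎

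For identical servers all $\gamma_i$ have a common value $\gamma$. It is the limiting ratio of the mean response times under the sticky policy and under JSQ.

The density of $Y-Y'$ is bounded and continuous, with value $\int g^2=\mathbb E[\min(X,X')]$ at zero. Hence $\gamma\to\mathbb E[X^2]\,\mathbb E[\min(X,X')]$ as $K\to\infty$. At $y\ge0$ this density equals $((2-y)^+)^2(4+y)/24$ for uniform sizes and $(5+6y)e^{-2y}/8$ for Erlang-2 sizes. Table 1 lists the resulting values.

| Job-size distribution | $K=2$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|
| Uniform on $[0,2]$ | 0.966 | 0.910 | 8/9 |
| Erlang-2 | 0.982 | 0.952 | 15/16 |
| Exponential or deterministic | 1 | 1 | 1 |

*Table 1: The ratio $\gamma$ from (5.1) for $K$ identical servers. The limits are taken in the order $\rho\uparrow1$, then $\kappa\to\infty$, then $K\to\infty$.*

## 6 Conclusion

For job sizes with finite moments of all orders, the heavy-traffic performance of GJSQ is insensitive to the job-size distribution, but its optimality among size-blind policies is not. Optimality is decided by the single inequality (3.1), for any number of servers and any rates. When the inequality fails, a dispatcher gains by unbalancing the queues at a suitable frequency.

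Two questions remain open. First, when (3.1) fails we have bounds on the optimal heavy-traffic constant but not its value, and we do not claim that $9/4$ is sharp. Second, both improving policies remember one variable: a phase or the previous destination. We do not know whether a rule that depends only on the current queue lengths can achieve such a gain.

## A Proof of Proposition 4.2

### A.1 A crude bound and stability

Fix $t$ and a large $R\ge r$, and put $L(u)=(R^8+t-u)^{1/2}$ for $u\le t$. Let
$$\Pi_n(u)=\#\{j:\ t_j\le u<t_j+nX_j\}.$$
The following two statements hold with probability $1-O(R^{-p})$ for every $p$, uniformly in $t$ and $\rho$.

(i) Every job with $t_j\le t$ has $X_j\le L(t_j)^{1/4}$.

(ii) For every integer $n\ge R^4$ and every arrival epoch $u\in[t-n^2,t]$, we have $\Pi_n(u)\le n-n^{3/4}/2$.

Statement (i) follows from the moment assumption. For (ii), seen from an arrival epoch, $\Pi_n-1$ is Poisson with mean at most $\rho n\le n-n^{3/4}$. Chernoff's bound shows that (ii) fails with probability at most $\sum_{n\ge R^4}n^2e^{-c\sqrt n}$ for some $c>0$.

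We claim that (i) and (ii) imply $\max_iQ_i(u)/s_i<L(u)$ for all $u\le t$. Suppose not. Let $u$ be the first time at which this fails, say at server $i$. Before $u$, every job is served at rate at least $1/L$. So a job that arrives at $u_1$ and is present at $u_2\le u$ satisfies
$$u_2-u_1\le L(u_1)^{5/4},\qquad\text{and hence}\qquad L(u_1)\le L(u_2)+2L(u_2)^{1/4}. \tag{A.1}$$

Let $u'\le u$ be the last arrival epoch at server $i$. The jobs at server $i$ at time $u$ arrived no later than $u'$. Applying (A.1) twice shows that all jobs in the system at time $u'$ have been served at rate at least $1/n$, where $n=\lceil L(u)+5L(u)^{1/4}\rceil$, and that $t-u'\le n^2$. Thus
$$Q(u')\le\Pi_n(u')\le n-n^{3/4}/2 .$$
On the other hand, $Q_i(u')\ge Q_i(u)\ge s_iL(u)>r^2+1$, so the arrival at $u'$ was routed by GJSQ. Every index was then at least $L(u)$, which gives $Q(u')\ge L(u)-K$. For large $R$ this is a contradiction.

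Hence, with probability $1-O(R^{-p})$, for all $u\le t$,
$$Q(u)\le L(u),\qquad W(u)\le2L(u)^{5/4},\qquad\text{all jobs present at $u$ arrived after }u-2L(u)^{5/4}. \tag{A.2}$$
Taking $u=t$ and letting $R$ vary gives
$$\sup_t\mathbb E\bigl[(Q(t)+W(t))^2\bigr]\le Cr^{10}. \tag{A.3}$$
If $W(t)\le x$ and no job arrives during the next $x/s_*$ time units, the system empties. So for fixed $\rho$, the probability of an empty system is bounded below uniformly in large $t$. The expected number of restarts therefore grows linearly, and the elementary renewal theorem gives stability.

### A.2 The events $\Omega_{\rho,t}$

From now on $r$ is large. Put $D=r^{1/100}$ and $I=[t-5r^8,t]$. Let $p_{ij}$ be the conditional probability that job $j$ is routed to server $i$, and let $\bar G(x)=\mathbb P(X>x)$ for $x\in\mathbb R$. We define $\Omega=\Omega_{\rho,t}$ as the event that (A.2) holds with $R=r$ and that the following hold.

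(R1) All jobs that arrive in $I$ have size at most $D$.

(R2) For every interval $J\subset I$, the number of arrivals in $J$ and their total size are both within $D(1+\sqrt{|J|})$ of $\rho|J|$.

(R3) For every interval $J\subset I$, every $i$, and every $v=V_i(t-5r^8)+kr^{-6}$ with integer $0\le k\le6r^{14}$, the sums
$$\sum_{t_j\in J}\bigl(\mathbf 1\{i_j=i\}-p_{ij}\bigr),\qquad\sum_{t_j\in J}\mathbf 1\{i_j=i\}\bigl(\mathbf 1\{v_j+X_j>v\}-\bar G(v-v_j)\bigr)$$
are at most $D(1+\sqrt{|J|})$ in absolute value.

Then $\mathbb P(\Omega^c)=O(r^{-p})$ for every $p$, uniformly in $t$ and the policy. For (R1) and (R2), truncate the sizes at $D^{1/3}$ and apply Bernstein's inequality to intervals with endpoints on a unit grid. The summands in (R3) are bounded martingale differences, so Azuma's inequality bounds the sum over $k$ consecutive jobs by $D^{1/3}\sqrt k$. Each bound fails with probability smaller than any power of $r$, and only polynomially many bounds are needed.

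In Sections A.3–A.6 we work on $\Omega$. Let $\Delta(u',u)$ be the work that arrives in $(u',u]$, minus $u-u'$. For $u'\le u$ in $I$,
$$W(u)\ge W(u')+\Delta(u',u),\qquad\Bigl|\Delta(u',u)+\frac{u-u'}r\Bigr|\le D\bigl(1+\sqrt{u-u'}\bigr). \tag{A.4}$$
The first relation is an equality if no server idles between $u'$ and $u$.

### A.3 Jobs and work

Suppose that $u\in[t-4r^8,t]$, that $r^{0.9}\le Z\le r^6$, and that $Q\le Z$ on $[u-D^2Z,u]$. Each virtual time advances by more than $D$ over this window. By (A.2) and (R1), all jobs present at $u$ therefore arrived in the window.

Fix $i$. For the jobs routed to $i$ in the window, put $x_j=V_i(u)-v_j$. A virtual interval of length $y$ lasts at most $yZ/s_i$ in real time. By (R2), any interval of length $y$ thus contains at most $yZ/s_i+O(D^2\sqrt Z)$ of the $x_j$. Writing $\bar G$ as an expectation over $X$, we obtain
$$\sum_j\bigl(\bar G(x_j+y)-\bar G(x_j+y')\bigr)\le(y'-y)Z/s_i+O(D^2\sqrt Z),\qquad y\le y', \tag{A.5}$$
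$$\sum_{j:\,x_j\ge x}g(x_j+y)\le h(x+y)Z/s_i+O(D^2\sqrt Z),\qquad x,y\ge0. \tag{A.6}$$

Let $Q_i(u;y)$ be the number of jobs at server $i$ with remaining size greater than $y$. By (R3) at the two neighboring grid points, monotonicity and (A.5),
$$Q_i(u;y)=\sum_jg(x_j+y)+O(D^2\sqrt Z),\qquad0\le y\le D. \tag{A.7}$$
Up to errors of this order, $Q_i(u;y)$ is therefore at least $Q_i(u)-yZ/s_i$ and at most $h(y)Z/s_i$.

Now use $W_i(u)=\int_0^DQ_i(u;y)\,dy$ and $D^3\sqrt Z=o(Z)$. The lower estimate gives $W_i\ge s_i((Q_i-o(Z))^+)^2/(2Z)$. Since $\int_y^\infty h\le C/y$, the upper estimate gives $W_i\le yQ_i+CZ/y+o(Z)$ for all $y>0$. Hence, at time $u$,
$$Q_i\le C\sqrt{ZW_i}+o(Z),\qquad W_i\le C\sqrt{ZQ_i}+o(Z). \tag{A.8}$$

### A.4 Upper bound on the queue lengths

Let $u_0\in[t-r^8,t]$, and put
$$n_0=\max\{W(u_0),r^{0.9}\},\qquad f(u)=n_0+(u_0-u)/\sqrt r .$$
By (A.4), $W(u)\le2f(u)$ for all $u\le u_0$ in $I$. We claim that $Q(u)<C_0f(u)$ for all these $u$, if the constant $C_0$ is large enough.

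For $u\le t-2r^8$ this follows from (A.2). Suppose that it fails for the first time at some later $u$, and put $Z=2C_0f(u)$. Then $r^{0.9}\le Z\le2Q(u)\le r^6$. On $[u-D^2Z,u]$ we have $f\le\frac32f(u)$, and so $Q\le C_0f+1\le Z$. Summing the first inequality of (A.8) over $i$ gives $C_0\le C\sqrt{C_0}+o(1)$. This is false for a large $C_0$, whose choice depends neither on the policy nor on $\kappa$. In particular,
$$Q\le2C_0n_0\quad\text{on }[u_0-\sqrt r\,n_0,\,u_0]. \tag{A.9}$$
So Section A.3 applies with $Z=2C_0n_0$ at every $u\in[u_0-n_0,u_0]$.

### A.5 Lower bound on the queue lengths

We claim that there is a constant $c'_\kappa>0$ such that, for all large $r$, all $\kappa$-balanced policies and all $u_0\in[t-r^8,t]$,
$$W(u_0)\ge r^{0.9}\quad\Longrightarrow\quad\min_iQ_i(u_0)\ge c'_\kappa W(u_0). \tag{A.10}$$

Otherwise there is a sequence of counterexamples with $r\to\infty$ along which every $Q_i(u_0)/n_0$ converges, and the set $\mathcal S$ of servers with limit zero is nonempty. Write $W_{\mathcal S}=\sum_{i\in\mathcal S}W_i$. By (A.8), $W_{\mathcal S}(u_0)=o(n_0)$, so $\mathcal S$ does not contain all servers.

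Let $u\le u_0$ be the last epoch at which a job was routed outside $\mathcal S$, say to server $k$. By (A.2), $u\in I$. After $u$, the servers in $\mathcal S$ receive all arrivals, while their total rate is at most $1-s_*$. By (R2),
$$W_{\mathcal S}(u_0)\ge W_{\mathcal S}(u)+(s_*-1/r)(u_0-u)-D\bigl(1+\sqrt{u_0-u}\bigr).$$
Hence $u_0-u=o(n_0)$ and $W_{\mathcal S}(u)=o(n_0)$. By (A.8) at time $u$, we have $Q_i(u)=o(n_0)$ for $i\in\mathcal S$. The policy is $\kappa$-balanced, so also $Q_k(u)=o(n_0)$. But $Q_k(u_0)\le Q_k(u)$, which contradicts $k\notin\mathcal S$.

### A.6 The workload and the fluid limits

By (A.10), no server idles during $[t-r^8,t]$ while $W\ge r^{0.9}$. Considering the last time at which $W<r^{0.9}$, if there is one, we find for $t-r^8\le u'\le u\le t$ that
$$W(u)\le\max\Bigl\{W(u')+\Delta(u',u),\ \ r^{0.9}+D+\sup_{u'\le u''\le u}\Delta(u'',u)\Bigr\}. \tag{A.11}$$
Take $u'=t-r^8$ and $u\ge t-3r^7$. The first entry of the maximum is negative by (A.2) and (A.4). The supremum is at most $W^*(u)$, and by (A.4) it is also at most $D+D^2r/4$. Together with (A.9), this gives on $[t-3r^7,t]$
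$$W\le W^*+2r^{0.9},\qquad W\le D^2r,\qquad Q\le CD^2r<r^2. \tag{A.12}$$

Now take $u_0$ and $n$ as in point 1 of the proposition. Within distance $r^{3/2}$ of $u_0$, (A.4) gives $|\Delta|=o(r^{0.9})$. By (A.4) and (A.11), $W=mn+o(n)$ throughout that range. By (A.9) and (A.10), every $Q_i/n$ is bounded above there by a constant $C$, and below by a positive constant depending on $\kappa$. Moreover, $r^{3/2}/n\to\infty$ by (A.12).

On compact sets of $\tau$, the functions $V_i(u_0+n\tau)-V_i(u_0)$ are thus uniformly bi-Lipschitz. By (R2), the scaled counts of routed jobs are asymptotically Lipschitz, and their sum tends to $\tau$. Along a subsequence, these two families converge locally uniformly to strictly increasing functions $V_i$ and to functions $\int_0^\tau a_i$ with $a_i\ge0$ and $\sum_ia_i=1$. By (R3), the scaled sums of routing probabilities have the same limits as the counts.

Let $\tau_r\to\tau$ and $y\ge0$. By (A.7), and with (A.6) controlling the distant past,
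$$\frac{Q_i(u_0+n\tau_r;y)}n\to\int_{-\infty}^\tau a_i(u)\,g\bigl(V_i(\tau)-V_i(u)+y\bigr)du .$$
Discontinuities of $g$ cause no difficulty, since they affect only countably many $u$ and the limiting arrival measure has no atoms.

Taking $y=0$ gives locally uniform convergence of $Q_i/(s_in)$ to a continuous function $z_i$ that satisfies (4.1), and hence $V_i'=1/z_i$. Integrating over $y\in[0,D]$, with the domination supplied by (A.6), gives $W_i/n\to w_i$. This proves (4.2) and point 1. The bounds in point 2 are the limits of (A.8)–(A.10).

### A.7 Long-run averages

By (A.3) and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $o(1)$ to the expectations of $Q$ and $W$, uniformly in time. So (2.1) and (A.12) give $\mathbb E[W]=mr+o(r)$.

Assume the hypothesis of point 3 and let $\delta>0$. By point 1 and a subsequence argument, the following holds on $\Omega$ for all large $r$. For each $u_0$ allowed in point 1, the block $J=[u_0,u_0+nT]$ satisfies
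$$(\gamma_--\delta)\int_JW\le m\int_JQ\le(\gamma_++\delta)\int_JW .$$

Cover $[t-2r^7,t-r^7]$ from left to right by such blocks, skipping the times between blocks at which $W<mr^{0.95}$. At the skipped times $Q\le Cr^{0.95}$ by (A.9). By (A.12), the last block contributes only $O(TD^4r^2)$ to either integral. Sum over the blocks, divide by $r^7$, take expectations and average over large $t$. This gives
$$(\gamma_--\delta)\,\mathbb E[W]-o(r)\le m\,\mathbb E[Q]\le(\gamma_++\delta)\,\mathbb E[W]+o(r),$$
which proves point 3. ∎

## B Proof of Theorem 5.2

The sticky policy is $\kappa$-balanced, so Proposition 4.2 applies.

*Structure of the fluid limits.* Call a maximal sequence of consecutive jobs sent to one server a *run*. As long as $0<Q<r^2$, a run at server $i$ starts when $\zeta_i$ is minimal and smaller than $1/\kappa$ times the index of the previous server. It ends when $\zeta_i/\min_k\zeta_k$ exceeds $\kappa$.

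The scaled queue lengths converge locally uniformly to continuous positive functions. So the scaled run lengths are bounded below on compact sets. In a fluid limit, time is therefore divided into locally finitely many runs, and during each of them one $a_i$ equals 1.

A *cycle* of server $i$ consists of one of its runs and the pause until its next run. Since $w_i'=a_i-s_i$ and $0\le w_i\le m$, a cycle lasts at most $m/(1-s_i)+m/s_i$. By point 2 of Proposition 4.2, at both ends of a cycle
$$z_i\le C/\kappa,\qquad w_i\le C/\sqrt\kappa. \tag{B.1}$$

We show that, uniformly over fluid limits and cycles,
$$\frac1{|\text{cycle}|}\int_{\text{cycle}}(ms_iz_i-\gamma_iw_i)\,d\tau\to0\qquad\text{as }\kappa\to\infty. \tag{B.2}$$
The theorem follows from (B.2) by summing over the cycles in a long interval $[0,T]$, using $\sum_iw_i=m$, and applying point 3 of Proposition 4.2.

*Proof of (B.2).* Take a sequence $\kappa\to\infty$ and cycles of server $i$ whose run lengths converge to some $\ell\ge0$. If $\ell=0$, then $w_i\to0$ uniformly on the cycle. So does $z_i\le C\sqrt{w_i}$, and (B.2) holds.

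Let $\ell>0$. We work in virtual time, with the run occupying $[-L,0]$ and the cycle ending at $L'$. Put
$$A^\circ=A_i\mathbf 1_{[-L,0]}=z_i\mathbf 1_{[-L,0]}/s_i .$$
These functions are uniformly bounded, and their integrals tend to $\ell/s_i$. On $[-L,L']$, (4.3) gives
$$z_i=g*A^\circ+e_1,\qquad w_i/s_i=h*A^\circ+e_2,$$
where $e_1,e_2\ge0$ come from the input before $-L$. We have $e_1\le z_i(-L)$, and both $e_2$ and $\int_{-L}^{L'}e_1$ are at most $w_i(-L)/s_i$. By (B.1), these bounds tend to zero.

Let $H(v)=\int_{-\infty}^vA^\circ$. Integrating the equation for $z_i$ gives $s_iH=g*H+o(1)$, uniformly on $(-\infty,0]$. The functions $H$ are uniformly bounded and uniformly Lipschitz. By (LR), every subsequential limit equals $(\ell/s_i)e^{\alpha_iv}$ on $(-\infty,0]$. Hence the measures $A^\circ(v)dv$ converge weakly, together with their masses, to the measure with density
$$A^\infty(v)=(\ell\alpha_i/s_i)\,e^{\alpha_iv}\,\mathbf 1\{v\le0\}.$$
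By Plancherel's theorem and dominated convergence, $g*A^\circ\to g*A^\infty$ and $h*A^\circ\to h*A^\infty$ in $L^2$.

The part beyond $L'$ is negligible. Indeed, $g*A^\circ$ and $h*A^\circ$ are uniformly bounded, and
$$\int_{L'}^\infty g*A^\circ=(h*A^\circ)(L')\le w_i(L')/s_i\to0 .$$
Since $d\tau=z_i\,dv$ and $\int_{-L}^{L'}z_i\,dv$ is bounded, we conclude that
$$\int_{\text{cycle}}s_iz_i\,d\tau\to s_i\|g*A^\infty\|^2,\qquad\int_{\text{cycle}}w_i\,d\tau\to s_i\langle g*A^\infty,h*A^\infty\rangle .$$

The autocorrelation of $A^\infty$ is proportional to $e^{-\alpha_i|y|}$. Using (3.3) and the definition of $\alpha_i$,
$$\frac{\|g*A^\infty\|^2}{\langle g*A^\infty,h*A^\infty\rangle}=\frac{\mathbb E[e^{-\alpha_i|Y-Y'|}]}{\int_0^\infty e^{-\alpha_iy}h(y)\,dy}=\frac{\alpha_i\,\mathbb E[e^{-\alpha_i|Y-Y'|}]}{1-s_i}=\frac{\gamma_i}m .$$
The cycle lengths are bounded below because $\ell>0$, so this proves (B.2). ∎
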